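# MCMC Methods for Functions: A Short Proof That the Crank–Nicolson Choice Is Forced

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metropolis–Hastings proposals for a measure with density with respect to a Gaussian can be built by applying the θ-method to an Ornstein–Uhlenbeck equation. The main theorem of Cotter, Roberts, Stuart and White says that, on function space, the joint law of the current and proposed states is equivalent to its transpose exactly when θ = 1/2, and it identifies the Radon–Nikodym derivative. We give a short, self-contained proof, whose ingredients are the variance of a single proposed mode and Bessel's inequality. It uses no criterion for equivalence of Gaussian or product measures, no quadratic variation and no law of large numbers, and the potential need only be measurable. The same reasoning rules out the standard random walk and shows that no accept–reject rule can repair a scheme with θ ≠ 1/2.

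*Key words and phrases:* MCMC, Gaussian reference measure, Crank–Nicolson proposal, absolute continuity, Riemann–Lebesgue lemma.

## 1. Introduction

Bayesian inverse problems and conditioned diffusions lead to probability measures on a Hilbert space $X$ of the form

$$
\frac{d\mu}{d\mu_0}(u)=f(u):=\frac1Z\exp(-\Phi(u)),\qquad \mu_0=\mathcal N(0,\mathcal C). \tag{1.1}
$$

Given a proposal kernel $q$, put $\eta(du,dv)=\mu(du)\,q(u,dv)$, and let $\eta^\perp$ be the image of $\eta$ under the swap $(u,v)\mapsto(v,u)$. When these two measures are equivalent, accepting with probability $\min\{1,d\eta^\perp/d\eta\}$ gives a $\mu$-reversible chain [9]. In infinite dimensions this equivalence is a severe constraint on $q$.

Cotter, Roberts, Stuart and White [2] consider the proposals

$$
v=u-\delta\mathcal K\mathcal L\bigl((1-\theta)u+\theta v\bigr)+\sqrt{2\delta\mathcal K}\,\xi_0, \tag{1.2}
$$

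where $\mathcal L=\mathcal C^{-1}$, the preconditioner $\mathcal K$ is $I$ or $\mathcal C$, and $\xi_0$ is white noise independent of $u$. Their Theorem 6.2, which the journal version states without proof, says that $\eta$ and $\eta^\perp$ are equivalent if and only if $\theta=\frac12$. This value gives the Crank–Nicolson (CN) proposal for $\mathcal K=I$ and the preconditioned (pCN) proposal for $\mathcal K=\mathcal C$.

Sufficiency is the easy half. The paper [4] observes, by a Karhunen–Loève calculation, that $\theta=\frac12$ preserves $\mu_0$. Reversibility of the pCN proposal can be read off from a block covariance, as in [7, Section 2.2]. We use the scalar form of that argument and claim no novelty for it.

The arguments for necessity that we know of all examine the joint law of infinitely many proposed coordinates. The closest earlier work is that of Beskos, Roberts, Stuart and Voss [1], who single out $\theta=\frac12$ for diffusion bridges through the quadratic variation of the proposed path. For general $\mathcal C$ the standard tools are the Feldman–Hájek theorem [3] and Kakutani's theorem [5]; the essay [8] presents the former as background to [2]. The shortest of these routes is the classical one that replaces the two theorems by a law of large numbers. There one averages the squared, normalized coordinates, identifies the almost sure limit before and after the move, and obtains a separating event.

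Our contribution is to remove this part of the proof. We show that the one-dimensional marginals of the proposal already decide the question.

### 1.1 The Key Idea in One Mode

Normalize the Karhunen–Loève coefficients so that under $\mu_0$ they are independent with variance one. For $\mathcal K=\mathcal C$, one step of (1.2) changes the variance of each of them to

$$
1+(1-2\theta)\Bigl(\frac{\delta}{1+\theta\delta}\Bigr)^2 .
$$

A density, however, is one fixed integrable function, and its covariances with a uniformly bounded independent sequence tend to zero. Reweighting by a density therefore has a vanishing effect on the $i$th mode as $i\to\infty$. It cannot change every variance by the same nonzero amount, and so $\theta=\frac12$.

The fact about covariances is classical. It is Mercer's form of the Riemann–Lebesgue lemma, familiar in probability from Rényi's work on mixing sequences [6]. We include its proof, which takes three lines.

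### 1.2 Overview

Section 2 fixes the setting, computes the variance of a proposed mode and proves the covariance lemma. Section 3.1 proves the main theorem, together with the negative result for the random walk [2, Theorem 6.3]. Section 3.2, on which the main proof does not depend, concerns the acceptance probability and includes [2, Theorem 6.4]. Section 4 concludes.

## 2. Common Structure of the Proposals

### 2.1 Set-Up

We work under the following conditions.

**Assumptions 2.1.**

1. $X$ is an infinite-dimensional separable Hilbert space. It has an orthonormal basis $\{\phi_i\}$ with $\mathcal C\phi_i=\lambda_i^2\phi_i$, where $\lambda_1\ge\lambda_2\ge\cdots>0$ and $\sum_i\lambda_i^2<\infty$.
2. $\Phi:X\to\mathbb R$ is measurable and $Z=\int e^{-\Phi}\,d\mu_0<\infty$.
3. $\delta>0$, $\theta\in[0,1]$ and $\mathcal K\in\{I,\mathcal C\}$.

This is the setting of [2], with the local Lipschitz condition on $\Phi$ dropped. Infinite dimension and $\delta>0$ are implicit there; without either, every $\theta$ gives equivalence.

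Equation (1.2) is equation (6.1) of [2] with $\gamma=0$. The solved form printed there as (6.2) has the signs of the $\mathcal K\mathcal L$ terms reversed. We follow (6.1), which is the form that reduces to CN and pCN.

### 2.2 The Proposal in Karhunen–Loève Coordinates

Write $x_i=\langle u,\phi_i\rangle/\lambda_i$ and $y_i=\langle v,\phi_i\rangle/\lambda_i$. These coordinates identify $X$, with its Borel $\sigma$-algebra, with a measurable subset of $\mathbb R^{\mathbb N}$. Equation (1.2) reads

$$
y_i=x_i-t_i\bigl((1-\theta)x_i+\theta y_i\bigr)+\sqrt{2t_i}\,z_i ,
$$

where the $z_i$ are independent standard normals, $t_i=\delta$ if $\mathcal K=\mathcal C$, and $t_i=\delta/\lambda_i^2$ if $\mathcal K=I$. In both cases $t_i\ge t_1>0$. Solving for $y_i$ gives

$$
y_i=(1-h_i)x_i+\sqrt{2h_i(1-\theta h_i)}\;z_i,\qquad h_i:=\frac{t_i}{1+\theta t_i}\ge h_1>0. \tag{2.1}
$$

If $\theta>0$ or $\mathcal K=\mathcal C$, the $h_i$ are bounded, so $v\in X$ almost surely. For proposals that leave $X$, such as $\theta=0$ with $\mathcal K=I$, we read $\eta$ as a measure on pairs of sequences. The proofs are the same in either case.

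Let $\eta_0(du,dv)=\mu_0(du)\,q(u,dv)$, and let $\mathbb E$ denote expectation under $\eta_0$. Under this measure the $x_i$ are standard normal, and the pairs $(x_i,y_i)$ are independent centred Gaussian vectors. By (2.1),

$$
s_i^2:=\mathbb E\,y_i^2=(1-h_i)^2+2h_i(1-\theta h_i)=1+(1-2\theta)h_i^2. \tag{2.2}
$$

### 2.3 A Riemann–Lebesgue Lemma

**Lemma 2.2.** *Let $g_1,g_2,\dots$ be independent, uniformly bounded random variables, and let $r$ be an integrable random variable on the same probability space. Then*

$$
\mathbb E[rg_i]-\mathbb E[r]\,\mathbb E[g_i]\longrightarrow0\qquad\text{as } i\to\infty.
$$

*Proof.* The variables $e_i=g_i-\mathbb Eg_i$ are orthogonal in $L^2$ and bounded by a constant $M$. For bounded $\tilde r$, Bessel's inequality gives $\sum_i(\mathbb E[\tilde re_i])^2\le M^2\,\mathbb E\tilde r^2$, so $\mathbb E[\tilde re_i]\to0$. Hence $\limsup_i|\mathbb E[re_i]|\le M\,\mathbb E|r-\tilde r|$, and truncations $\tilde r$ of $r$ make the right-hand side arbitrarily small. ∎

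## 3. Theoretical Analysis

### 3.1 Why θ = 1/2?

The following theorem contains Theorem 6.2 of [2].

**Theorem 3.1.** *Let Assumptions 2.1 hold and let $q$ be given by (1.2).*

1. *If $\theta=\frac12$, then $\eta^\perp$ and $\eta$ are equivalent, and*
$$
\frac{d\eta^\perp}{d\eta}(u,v)=\exp\bigl(\Phi(u)-\Phi(v)\bigr).
$$
2. *If $\eta^\perp$ is absolutely continuous with respect to $\eta$, then $\theta=\frac12$.*

*Proof.* By (1.1),

$$
\eta=f(u)\,\eta_0,\qquad \eta^\perp=f(v)\,\eta_0^\perp,\qquad 0<f<\infty. \tag{3.1}
$$

(1) Let $\theta=\frac12$. By (2.2), the two components of the centred Gaussian vector $(x_i,y_i)$ have equal variances, so it has the same law as $(y_i,x_i)$. The pairs are independent, so $\eta_0^\perp=\eta_0$. Now (3.1) gives equivalence, with $d\eta^\perp/d\eta=f(v)/f(u)$.

(2) Let $\eta^\perp\ll\eta$. By (3.1), $\eta_0^\perp$ has a density $r$ with respect to $\eta_0$, and $\mathbb E[r]=1$. Since $\eta_0^\perp$ is the image of $\eta_0$ under the swap, $\mathbb E[r\cos x_i]=\mathbb E[\cos y_i]=e^{-s_i^2/2}$. Lemma 2.2 with $g_i=\cos x_i$ gives

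$$
e^{-s_i^2/2}-e^{-1/2}=\mathbb E[r\cos x_i]-\mathbb E[r]\,\mathbb E[\cos x_i]\longrightarrow0. \tag{3.2}
$$

Thus $(1-2\theta)h_i^2=s_i^2-1\to0$. Since $h_i\ge h_1>0$, this forces $\theta=\frac12$. ∎

The derivation of (3.2) uses only one property of the proposal: each $y_i$ separately has law $\mathcal N(0,s_i^2)$ under $\eta_0$. Even the independence of the $y_i$ plays no part. In particular, the same line proves Theorem 6.3 of [2].

**Theorem 3.2.** *Let Assumptions 2.1 hold and let $q$ be the random walk proposal*

$$
v=u+\sqrt{2\delta\mathcal K}\,\xi_0. \tag{3.3}
$$

*Then $\eta^\perp$ is not absolutely continuous with respect to $\eta$.*

*Proof.* Here $y_i=x_i+\sqrt{2t_i}\,z_i$, so $s_i^2=1+2t_i\ge1+2t_1$. Absolute continuity would give (3.2), and hence $s_i^2\to1$. ∎

### 3.2 Consequences for the Acceptance Probability

Failure of absolute continuity leaves open the possibility that some other rule could accept a positive fraction of the moves. Lemma 2.2 excludes this too, whether or not the resulting chain is reversible. We write $\mathbb E^\eta$ for expectation under $\eta$.

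**Theorem 3.3.** *Let Assumptions 2.1 hold, and let $q$ be given either by (1.2) with $\theta\ne\frac12$ or by (3.3). Let $a(u,v)\in[0,1]$ be measurable. Suppose that moving to $v$ with probability $a(u,v)$, and otherwise remaining at $u$, preserves $\mu$. Then $\mathbb E^\eta a=0$. Moreover, $\eta$ and $\eta^\perp$ are mutually singular.*

*Proof.* Invariance of $\mu$ gives

$$
\mathbb E^\eta\bigl[a\cos y_i+(1-a)\cos x_i\bigr]=\mathbb E^\eta[\cos x_i].
$$

This says that $\mathbb E[rg_i]=0$, where $r=f(u)\,a(u,v)$ and $g_i=\cos y_i-\cos x_i$. The $g_i$ are independent under $\eta_0$, so Lemma 2.2 gives $\mathbb E[r]\,\mathbb E[g_i]\to0$. But $\mathbb E[g_i]=e^{-s_i^2/2}-e^{-1/2}$ is bounded away from zero. Hence $\mathbb E^\eta a=\mathbb E[r]=0$.

For the last claim, let $m$ be the largest measure dominated by both $\eta$ and $\eta^\perp$, and take $a=dm/d\eta$. The measure $m$ is invariant under the swap and $g_i$ changes sign, so again $\mathbb E[rg_i]=\int g_i\,dm=0$. The same argument gives $m=0$, which is mutual singularity. ∎

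For $\theta=\frac12$, in contrast, small steps are almost always accepted. This is Theorem 6.4 of [2], here without the growth and Lipschitz conditions on $\Phi$.

**Theorem 3.4.** *Let Assumptions 2.1 hold, let $q$ be given by (1.2) with $\theta=\frac12$, and let $a(u,v)=\min\{1,\exp(\Phi(u)-\Phi(v))\}$. Then $\mathbb E^\eta a\to1$ as $\delta\to0$.*

*Proof.* Under $\eta_0$ both $u$ and $v$ have law $\mu_0$, so

$$
\mathbb E^\eta a=\mathbb E\min\{f(u),f(v)\}=1-\tfrac12\,\mathbb E|f(u)-f(v)|.
$$

By (2.1), $\mathbb E\|v-u\|^2=2\sum_i\lambda_i^2h_i$. Since $h_i\le\min\{2,t_i\}$, this tends to zero with $\delta$ by dominated convergence. For any bounded Lipschitz $\psi:X\to\mathbb R$,

$$
\mathbb E|f(u)-f(v)|\le2\|f-\psi\|_{L^1(\mu_0)}+\operatorname{Lip}(\psi)\,\mathbb E\|v-u\|.
$$

Let $\delta\to0$, and then use the standard fact that bounded Lipschitz functions are dense in $L^1$ of a Borel probability measure on a metric space. ∎

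## 4. Conclusions

The argument may be summarized as follows.

- Both directions of the Crank–Nicolson theorem, for both preconditioners, rest on the scalar identity $s_i^2=1+(1-2\theta)h_i^2$.
- If $s_i=1$ for every $i$, each mode is reversible with respect to the reference measure, and the acceptance formula follows.
- If a Radon–Nikodym derivative exists, Bessel's inequality forces $s_i\to1$. No averaging over modes, separating event or dichotomy theorem is required.
- The potential enters only through the positivity and integrability of $e^{-\Phi}$.
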